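# Approximate Functional Differencing with Finitely Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate functional differencing (Dhaene and Weidner 2023) reduces incidental parameter bias by correcting a score function $q$ times. The main existing result describes the limit $q\to\infty$, which is an exact moment function and therefore vanishes in models that have none. This paper provides a theory for finite $q$, in a class that includes static and dynamic probit. With a heavy-tailed prior, the bias of the $q$-th iterate of a normalized score is $O((T+\log q)^{3/2}q^{-1/2})$ uniformly over all values of the fixed effect, and the exponent $1/2$ is sharp. With $n$ units, an iterate with $q$ slightly below $n$ bounds the local power of every valid test. In short panels, an iterate with $q$ slightly above $n$ gives a valid test with the corresponding power. For static binary choice, the bias of the parameter can be made exponentially small in $T$, and the method is efficient as soon as $T/\log n\to\infty$, with no support, moment or smoothness condition on the effects.

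**Keywords:** Panel data, incidental parameters, functional differencing, iterated bias correction, power envelope

**JEL classification code:** C23

## 1 Introduction

Fixed effects allow unobserved heterogeneity in a panel to depend on the covariates in any way. In nonlinear models, this freedom usually makes maximum likelihood inconsistent when the number of periods $T$ is fixed (Neyman and Scott 1948). Two remedies have been developed.

The first uses moment conditions that hold for every value of the effect. Functional differencing (Bonhomme 2012) constructs them systematically; see also Bonhomme, Jochmans and Weidner (2026). They need no assumption on the effects, but informative ones may not exist (Chamberlain 2010).

The second corrects the bias as $T\to\infty$ (Hahn and Newey 2004; Arellano and Bonhomme 2009; Dhaene and Jochmans 2015). The order-$k$ orthogonal moments of Bonhomme, Jochmans and Weidner (2024) permit $n=o(T^k)$ for any fixed $k$, provided the effects can be estimated accurately enough.

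Dhaene and Weidner (2023), henceforth DW, connect the two through a sequence of corrected scores $s^{(q)}$. Their main result, Lemma 2, says that the limits $s_\infty$ are precisely the exact moment functions. Convergence is governed by the smallest positive eigenvalue of a matrix, which in their probit example is about $2\times10^{-19}$ at $T=6$. In that example, moreover, $s_\infty=0$. The result therefore says little about the iterates used in practice. DW conjecture a bias of order $T^{-q-1}$ for fixed $q$ and leave the choice of $q$ open.

In this paper we extend both halves of their result to finite $q$. Theorem 1 shows that the iterates are nearly valid for every value of the effect, at a rate that involves no eigenvalue. Theorem 2 shows that they miss almost nothing, in comparison with all valid tests and not only with exact moment conditions. It also shows that $q$ should be close to $n$ on a logarithmic scale. For static binary choice, Theorem 3 bounds the bias of the parameter for all $q\le e^{cT}$, and Theorem 4 gives efficient estimation with unrestricted effects.

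The closest later work is Beyhum, Dhaene, Pakel and Weidner (2026). They obtain exponentially small bias for the infinitely iterated correction under regularity conditions. Their focus is on average effects, although they also discuss common parameters. Bonhomme and Weidner (2022) use a related regularization to obtain minimax estimators in shrinking neighborhoods of a reference distribution of the effects. Our validity statements hold over all distributions.

Section 2 gives the setup and Section 3 the bias bound. Section 4 treats optimal tests and Section 5 estimation. Section 6 discusses limitations and Section 7 concludes. Proofs are in the appendix.

## 2 Setup

The triples $(Y_i,X_i,A_i)$, $i=1,\dots,n$, are i.i.d., and $A_i\in\mathbb R$ is unobserved. Each entry of $Y_i=(Y_{i1},\dots,Y_{iT})$ lies in a fixed finite set. Given $X_i=x$ and $A_i=\alpha$, the outcome $y$ has probability $f(y|x,\alpha,\theta_0)$, where
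$$f(y|x,\alpha,\theta)=\prod_{t=1}^T f_t(y_t|y_1,\dots,y_{t-1},x,\alpha,\theta).$$
Here $\theta_0$ is a fixed interior point of a compact convex set $\Theta\subset\mathbb R^d$. The distribution of $(X_i,A_i)$ is unknown and may change with $n$ and $T$.

**Assumption 1.** There is a constant $B\ge1$ such that, for all $T$, $t$ and all arguments, $f_t>0$ and:

- (a) $\alpha\mapsto f_t$ extends holomorphically to $|\operatorname{Im}\alpha|<1/B$, where $|f_t|\le B$;
- (b) $|\partial_\alpha f_t|\le Be^{-|\alpha|/B}$ on $\mathbb R$, and $f_t\ge 1/B$ for $|\alpha|\le1$;
- (c) $f_t$ is $C^2$ in $\theta$, and $|\nabla_\theta\log f_t|+|\nabla_\theta^2\log f_t|\le B(1+|\log f_t|)$.

**Example 1 (Static binary choice).** The $Y_{it}\in\{0,1\}$ are conditionally independent with success probabilities $F_t(\alpha)=F(x_t'\theta+\alpha)$. The cdf $F$ is standard normal or logistic, and the $x_t$ are uniformly bounded.

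Assumption 1 holds in this example. Both cdfs are holomorphic and bounded on $|\operatorname{Im}z|\le2$, and they satisfy $|(\log F)''|\le1$ and $F'/F\le C(1+|\log F|)$. For the same reasons, it holds when the index also contains a fixed number of lagged outcomes.

The method requires a positive prior density $\pi(\alpha|x)$, chosen by the researcher. The next condition restricts only this choice. The Cauchy density satisfies it.

**Assumption 2.** $\pi(\alpha|x)\ge 1/\{B(1+\alpha^2)\}$ for all $\alpha$ and $x$.

Positive constants $C,c$ may change from line to line. They never depend on $n,T,q,x,\theta$ or the distribution of $(X,A)$.

## 3 Bias after finitely many iterations

### 3.1 Notation and preliminaries

Fix $x$ and $\theta$ and suppress them. Write $\mathbb E_\alpha$ for expectation under $f(\cdot|\alpha)$, and let $p(y)=\int f(y|\alpha)\pi(\alpha)\,d\alpha$. Functions of $y$ carry the inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ of $L^2(p)$. For functions of $\alpha$ we use $L^2(\pi)$ and add the subscript $\pi$. Define
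$$Lm(\alpha)=\mathbb E_\alpha m(Y),\qquad L^*g(y)=\langle g,k_y\rangle_\pi,\qquad k_y(\alpha)=f(y|\alpha)/p(y).$$
Thus $Lm$ is the bias of the moment function $m$, and $L^*g$ is the posterior mean of $g$. These operators are adjoint contractions, so $Q=L^*L$ is self-adjoint with eigenvalues in $[0,1]$. It is the transpose of DW's posterior predictive matrix. Their corrected scores, for an initial score $s$, are
$$s^{(q)}=(I-Q)^qs .$$
Operators act on vectors componentwise. We also need the accumulated bias
$$g_q=\sum_{r=0}^{q-1}Ls^{(r)}.$$

**Lemma 1.** *For all functions $s,m$ and all $q\ge0$:*

- *(i) $\|s^{(q)}\|\le\|s\|$ and $\|Ls^{(q)}\|_\pi\le(2q+1)^{-1/2}\|s\|$;*
- *(ii) $\|s^{(q)}-m\|\le\|s-m\|+\sqrt q\,\|Lm\|_\pi$;*
- *(iii) $s-s^{(q)}=L^*g_q$.*

These are standard facts about Landweber iteration (Engl, Hanke and Neubauer 1996, Chapter 6). They control the bias only on average under the prior.

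### 3.2 A uniform bound

**Theorem 1.** *Under Assumptions 1 and 2, for all $T,q\ge1$ and every initial score $s$:*

- *(i) $\displaystyle\sup_{\alpha\in\mathbb R}|\mathbb E_\alpha s^{(q)}|\le C\,(T+\log q)^{3/2}\,q^{-1/2}\,\|s\|$;*
- *(ii) $\displaystyle\sup_{\alpha\in\mathbb R}|g_q(\alpha)|\le C\,(T+\log q)^{3/2}\,q^{1/2}\,\|s\|$.*

*In Example 1, part (i) is false with $q^{-1/2-\epsilon}$ in place of $q^{-1/2}$, for any $\epsilon>0$ and any power of $T+\log q$.*

Letting $q\to\infty$ in part (i) recovers DW's Lemma 2(i) for this class of models. For finite $q$, the constant is polynomial in $T$, although the dimension of $Q$ is exponential in $T$.

Part (ii) shows that $\pi(1+\delta'g_q)$ is positive for $|\delta|$ almost as large as $q^{-1/2}$. By Lemma 1(iii), the part of the score that the iteration removes can then be imitated by a change in the distribution of the effects. This leads to the next result.

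## 4 Relation to optimal tests

Let $s=\nabla_\theta\log p$ be the integrated score at $\theta_0$, and define
$$J_q=\mathbb E\sum_y p(y|X)\,s(y,X)\,s^{(q)}(y,X)'.$$
By the spectral theorem, $J_q$ is positive semidefinite and nonincreasing in $q$, and $J_{2q}$ is the second moment of $s^{(q)}$ under the prior.

We test $H_0:\theta=\theta_0$, with the distribution of $(X,A)$ unrestricted. Fix a level $\nu\in(0,1/2)$ and put $z_\nu=\Phi^{-1}(1-\nu)$. A sequence of tests is *valid* if its largest rejection probability under $H_0$ is at most $\nu+o(1)$. Power is evaluated at $\theta_0+\delta_n$, with effects drawn from $\pi$ and with the covariate distribution used in $J_q$.

Let $\ell=\ell_n$ satisfy
$$T+\log n+\sqrt n\,|\delta_n|\le\ell=n^{o(1)},$$
and put
$$q_-=\lfloor n\ell^{-8}\rfloor,\qquad q_+=\lceil n\ell^{8}\rceil,\qquad \mu_q=(n\,\delta_n'J_q\delta_n)^{1/2}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $n\to\infty$.*

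*(i) Every valid sequence of tests has power at most $\Phi(\mu_{q_-}-z_\nu)+o(1)$.*

*(ii) Suppose that $T=o(\log n)$, or that $T=O(\log n)$ in Example 1. Let $W_i=\delta_n's^{(q_+)}(Y_i,X_i,\theta_0)$. The test that rejects when*
$$\sum_iW_i>z_\nu\Big(\sum_iW_i^2+\ell^{-1}\Big)^{1/2}$$
*is valid. If $\liminf\mu_{q_+}>0$, its power is at least $\Phi(\mu_{q_+}-z_\nu)+o(1)$.*

The information per unit thus lies between $J_{q_+}$ and $J_{q_-}$, whether or not exact moment functions exist. If $T$ and the covariate distribution are fixed, both matrices tend to $J_\infty$. The theorem then reduces to the familiar local efficiency of the projected score (compare Tsiatis and Ma 2004). Its new content is for growing $T$, where $J_\infty$ can be zero for every $T$.

**Remark 1.** The two bounds nearly agree for most sample sizes on a logarithmic scale. Fix $T\le\ell$, the covariate distribution, a unit vector $v$ and $\epsilon\in(0,1)$. The sequence $v'J_qv$ is nonincreasing and at most $C\ell$. While it exceeds $\ell^{-2}$, it can fall by a factor $1+\epsilon$ on at most $O(\epsilon^{-1}\log\ell)$ disjoint windows $[q_-,q_+]$. In this range, the exceptional values of $\log n$ are therefore covered by intervals of total length $O(\epsilon^{-1}\log^2\ell)$.

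## 5 Estimation

This section concerns Example 1. The prior is a fixed, positive, continuously differentiable density that does not depend on $x$.

### 5.1 Information retained by the iterates

Put $w_t=F_t'^2/\{F_t(1-F_t)\}$ and $\bar x=\sum_tw_tx_t/\sum_tw_t$. The efficient score of one unit, and its information per period, are
$$e=\sum_t(x_t-\bar x)\frac{w_t}{F_t'}(Y_t-F_t),\qquad \mathcal I(x,\alpha)=\frac1T\sum_tw_t(x_t-\bar x)(x_t-\bar x)'.$$
Both depend on the unknown $\alpha$. Let $\mathcal I=\mathbb E\,\mathcal I(X,A)$, evaluated at $\theta_0$.

DW allow any initial score. For $K\ge1$ we use $\chi(\alpha)=\min\{1,(K-|\alpha|)_+\}$ and the trimmed integrated score
$$s_K(y)=\int\chi(\alpha)\,\nabla_\theta\log f(y|\alpha)\,k_y(\alpha)\pi(\alpha)\,d\alpha .$$
Setting $\chi\equiv1$ gives the integrated score. The trimming places no restriction on the true effects.

**Lemma 2.** *There are $C_K,c_K,T_K$ such that, for $T\ge T_K$ and $q\le e^{c_KT}$,*
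$$\int\mathbb E_\alpha|s_K^{(q)}-\chi e|^2\,\pi(\alpha)\,d\alpha\le C_K .$$
*Under Assumption 2, also $\sup_\alpha\mathbb E_\alpha|s_K^{(q)}-\chi e|^2\le C_K\sqrt T\log^2(2T)$.*

Both bounds are $o(T)$, while $e$ has variance $T\mathcal I(x,\alpha)$. The efficient score therefore survives exponentially many iterations.

### 5.2 Bias of the parameter

A pseudo-true value $\theta_*$ solves $\mathbb E\,s^{(q)}(Y,X,\theta_*)=0$.

**Theorem 3.** *Suppose $\lambda_{\min}(\mathcal I)\ge1/B$. In each case below, for all large $T$ and all $1\le q\le e^{cT}$, a pseudo-true value exists within distance $T^{-1/2}$ of $\theta_0$, and every such value obeys the stated bound.*

*(i) If $s$ is the integrated score and $A$ has a conditional density $\pi_0$ with $\mathbb E[\pi_0(A|X)/\pi(A)]\le B$, then*
$$|\theta_*-\theta_0|\le C(qT)^{-1/2}.$$

*(ii) If Assumption 2 holds and $s=s_K$ for a sufficiently large fixed $K$, then, with no further condition on the effects,*
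$$|\theta_*-\theta_0|\le CT\,q^{-1/2}.$$

Part (i) covers DW's main numerical design, with a standard normal prior and $\mathcal N(1,1)$ effects. Part (ii) allows atoms, arbitrary tails, and effects that drift to infinity with $T$. In both parts, a polynomial $q$ gives any prescribed polynomial order of bias, and $q=\lfloor e^{cT}\rfloor$ gives exponentially small bias.

### 5.3 Asymptotic distribution

We solve the sample moment equation by grid refinement, a multiscale form of Le Cam's discretization device (van der Vaart 1998, Section 5.7). For a starting value, let $\hat a_i(\theta)\in[-\infty,\infty]$ solve $\sum_t\{Y_{it}-F(X_{it}'\theta+a)\}=0$. Let $\tilde\theta$ minimize $|\psi(\theta)|$ over $\Theta$, where
$$\psi(\theta)=\frac1{nT}\sum_{i,t}X_{it}\{F(X_{it}'\theta+\hat a_i(\theta))-Y_{it}\}.$$

Put $\omega=(\log T)^{1/4}$, $r_j=2^j\omega(nT)^{-1/2}$ and $\bar s(\theta)=n^{-1}\sum_is_K^{(q)}(Y_i,X_i,\theta)$. Start from $\tilde\theta$. For $j=\lceil\log_2\sqrt n\rceil,\dots,1,0$, move to a minimizer of $|\bar s|$ among the points of $\Theta\cap(r_j/\omega^2)\mathbb Z^d$ within $2r_j$ of the current value, if there are any. Call the final value $\hat\theta$.

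**Theorem 4.** *Let Assumption 2 hold. Suppose that $n\to\infty$, $T\le n$, $q\ge nT^4$ and $\log q=o(T)$. Let $K\to\infty$ slowly enough, at a rate that does not depend on the distribution of $(X,A)$. Then, along every sequence of distributions with $\lambda_{\min}(\mathcal I)\ge1/B$,*
$$\sqrt{nT}\;\mathcal I^{1/2}(\hat\theta-\theta_0)\ \overset d\to\ \mathcal N(0,I_d).$$

The choice $q=nT^4$ is admissible whenever $T/\log n\to\infty$. The variance $\mathcal I^{-1}$ is the usual large-$T$ efficient variance, as in Hahn and Newey (2004). For Example 1, Theorem 4 takes over at the panel lengths where Theorem 2(ii) stops.

## 6 Some further remarks

We do not address DW's conjecture for fixed $q$. Our rates come from letting $q$ grow. Computing $s^{(q)}$ takes only $O(\log q)$ matrix multiplications, although the matrices have $2^T$ rows in a binary model with general covariates.

The power comparison in Theorem 2 is made where the effects follow the prior, while validity holds everywhere. We have not optimized the powers of $T$ and $\ell$. All results concern a scalar effect, and those of Section 5 use conditional independence over time.

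## 7 Conclusions

We have shown that finite iterates of approximate functional differencing inherit the two properties of exact functional differencing in quantitative form. They are nearly unbiased for every value of the effect, and they bracket the information available to any valid test. In static binary choice, this gives efficient estimation in panels only slightly longer than $\log n$, with unrestricted effects. Whether the two bounds of Theorem 2 can be made to agree at every sample size remains open.

## Appendix A: Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 1.** We have $\|Lm\|_\pi^2=\langle m,Qm\rangle$. Part (i) follows from $0\le1-\lambda\le1$ and $\lambda(1-\lambda)^{2q}\le1/(2q+1)$ on $[0,1]$. For (ii), write
$$s^{(q)}-m=(I-Q)^q(s-m)-\{I-(I-Q)^q\}m$$
and use $\{1-(1-\lambda)^q\}^2\le q\lambda$. For (iii), sum $s^{(r)}-s^{(r+1)}=L^*Ls^{(r)}$ over $r<q$. ∎

**Proof of Theorem 1.** Integrating over $|\alpha|\le1$ and using Assumption 1(b) gives
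$$p(y)\ge e^{-CT},\qquad\text{hence}\qquad \max_y|m(y)|\le e^{CT}\|m\|.\tag{1}$$
Put $D=T+\log q$. We first prove a Nikolskii-type inequality: for every scalar $m$,
$$\sup_\alpha|Lm(\alpha)|\le CD^{3/2}\big(\|Lm\|_\pi+q^{-1/2}\|m\|\big).\tag{2}$$

Take $\|m\|=1$ and let $b=Lm$. By (1) and Assumption 1, $|b|\le e^{CT}$ on the strip and $|b'(\alpha)|\le e^{CT-|\alpha|/B}$ on $\mathbb R$. For a large constant $C_0$, the function $b$ therefore varies by at most $q^{-1/2}$ on each of the half-lines $|\alpha|\ge C_0D$. So it suffices to treat $|\alpha|\le C_0D$.

Let $P$ be the Taylor polynomial of $b$ at $\alpha$ of degree $N$, and let $U$ be the interval of length $1/B$ centered at $\alpha$. Cauchy's estimates give $|b-P|\le e^{CT}2^{-N}$ on $U$. This is at most $q^{-1/2}$ for some $N\le CD$.

The orthonormal Legendre polynomials on $[-1,1]$ are bounded by one at the origin. Expanding $P$ in them and applying Cauchy–Schwarz,
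$$b(\alpha)^2=P(\alpha)^2\le2B(N+1)\int_UP^2\le CD\Big(\int_Ub^2+q^{-1}\Big).$$
Since $\pi\ge cD^{-2}$ on $U$, inequality (2) follows.

*Parts (i) and (ii).* For (i), apply (2) to $m=s^{(q)}$ and use Lemma 1(i). For (ii), apply it to $m=\sum_{r<q}s^{(r)}$, which satisfies $\|m\|\le q\|s\|$ and $\|Lm\|_\pi\le2\sqrt q\|s\|$.

*Sharpness.* Let $x_t'\theta=0$ for all $t$. The range of $L$ then consists of all polynomials of degree at most $T$ in $F(\alpha)$. Choose $m\perp\ker L$ such that $Lm$ is the degree-$T$ Chebyshev polynomial evaluated at $2F(\alpha)-1$. Then $|Lm|\le1$.

Comparing coefficients of $F^T$ gives $\sum_y|m(y)|\ge2^{2T-1}$. Integrating over $\{1/3\le F\le2/3\}$ gives $p(y)\ge c3^{-T}$. By Cauchy–Schwarz, $\|m\|^2\ge c\,16^T/6^T\ge c2^T$. Hence $Q$ has an eigenvalue $\lambda\in(0,C2^{-T}]$.

Let $s$ be a unit eigenvector for $\lambda$ and let $q=\lceil1/\lambda\rceil$. For large $T$ we have $T\le C\log q$ and
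$$\sup_\alpha|Ls^{(q)}|\ge\|Ls^{(q)}\|_\pi=\sqrt\lambda(1-\lambda)^q\ge cq^{-1/2}.$$
Letting $T\to\infty$ proves the claim. ∎

### A.2 Auxiliary lemmas for Example 1

The following three lemmas are used for Theorem 2(ii) and Lemma 2.

**Lemma 3.** *Under Assumption 2, $k_y(\alpha)\le C\sqrt T\log^2(2T)$ for all $y$ and $\alpha$.*

**Proof.** Choose $\alpha_T\le C\log(2T)$ such that $1-F_t(\alpha_T)$ and $F_t(-\alpha_T)$ are at most $1/(2T)$.

Let $|\alpha|\le\alpha_T$. Since $|\partial_\alpha^2\log f|\le T$, we have $f(y|\cdot)\ge e^{-1/2}f(y|\alpha)$ on an interval of length $T^{-1/2}$ on one side of $\alpha$. On that interval $\pi\ge c/\log^2(2T)$, which gives the bound.

For $\alpha>\alpha_T$, monotonicity gives $f(y|\alpha)\le f(y|\alpha_T)/\prod_tF_t(\alpha_T)\le2f(y|\alpha_T)$. The other tail is symmetric. ∎

In the rest of this subsection, constants may depend on $K$, and $T$ is large. Call $S\subset\{1,\dots,T\}$ a *half* if it has $\lfloor T/2\rfloor$ or $\lceil T/2\rceil$ elements. Given a half, let $\hat a\in[-\infty,\infty]$ solve $\sum_{t\notin S}\{Y_t-F_t(a)\}=0$, and put
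$$\Delta=\min\{1,|\hat a-\alpha|\}\;\mathbf 1\{\min(|\hat a|,|\alpha|)\le K\}.$$
If $\Delta\ge z>0$, the interval between $\hat a$ and $\alpha$ contains a subinterval of $[-K-1,K+1]$ of length $z$. This forces $|\sum_{t\notin S}\{Y_t-F_t(\alpha)\}|\ge cTz$. By Hoeffding's inequality, for all $\alpha\in\mathbb R$,
$$\Pr\nolimits_\alpha(\Delta\ge z)\le2e^{-c_0Tz^2},\qquad \mathbb E_\alpha\Delta^4\le CT^{-2}.\tag{3}$$

We will expand around $\hat a$ using the independent observations in $S$, as in Bonhomme, Jochmans and Weidner (2024), but to an order proportional to $T$. Estimating products by products of independent means is a classical device.

**Lemma 4.** *There is $\tau_0\in(0,1/2]$ with the following property. Let $|a|\le K$. Let $G$ be holomorphic near the disc $|z-a|\le1$, real on the real axis, and bounded by $M$ on the disc. Then there is a function $\hat G$ of $(Y_t)_{t\in S}$ such that $|\hat G|\le2Me^{c_0\tau_0^2T/4}$ and, whenever $|\alpha-a|\le\tau_0$,*
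$$|\mathbb E_\alpha\hat G-G(\alpha)|\le CMe^{-cT},\qquad \{\mathbb E_\alpha|\hat G-G(\alpha)|^2\}^{1/2}\le C|G'(a)|\tau+CM\tau^2,$$
*where $\tau=|\alpha-a|+T^{-1/2}$.*

**Proof.** Take disjoint blocks $S_1,\dots,S_k\subset S$ with $k=\lfloor\kappa T\rfloor$. The first two have $\lfloor T/8\rfloor$ elements and the others have $N$ elements. The constants $N$ and $\kappa\le1/(8N)$ are chosen below. Put
$$Z_l=\frac{\sum_{t\in S_l}\{Y_t-F_t(a)\}}{\sum_{t\in S_l}F_t'(a)},\qquad \zeta_l(z)=\frac{\sum_{t\in S_l}\{F_t(z)-F_t(a)\}}{\sum_{t\in S_l}F_t'(a)}.$$
The $Z_l$ are independent with means $\zeta_l(\alpha)$. The $\zeta_l$ are uniformly bounded on the disc, with $\zeta_l(a)=0$ and $\zeta_l'(a)=1$. So $|\zeta_l(z)|\ge|z-a|/2$ on a disc $|z-a|\le\varrho$, where $\varrho\le1$ does not depend on the blocks.

Define $G_0=G$, $\gamma_j=G_j(a)$ and $G_{j+1}=(G_j-\gamma_j)/\zeta_{j+1}$. These functions are holomorphic on the smaller disc, where the maximum principle gives $|G_j|\le M(4/\varrho)^j$. Moreover $\gamma_1=G'(a)$, and
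$$G=\sum_{j=0}^k\gamma_j\zeta_1\cdots\zeta_j+(G_k-\gamma_k)\zeta_1\cdots\zeta_k.$$
Set $\hat G=\sum_{j=0}^k\gamma_jZ_1\cdots Z_j$.

Choose $C_1\ge4/\varrho$, independent of $N$ and $\kappa$, such that
$$|Z_l|\le C_1,\qquad|\zeta_l(\alpha)|\le C_1|\alpha-a|,\qquad(\mathbb E_\alpha Z_l^2)^{1/2}\le C_1(|\alpha-a|+|S_l|^{-1/2}).$$
Let $\tau_0=1/(4C_1^2)$ and $N=\lceil\tau_0^{-2}\rceil$, and suppose $|\alpha-a|\le\tau_0$. The bias of $\hat G$ is then at most $2M4^{-k}$.

The term $j=1$ of $\hat G$ has $L^2$ norm at most $C|G'(a)|\tau$. Each $Z_l$ with $l\ge3$ has $L^2$ norm at most $1/(2C_1)$, so each term $j\ge2$ has norm at most $CM\tau^22^{-j}$. Taylor's theorem gives $|G(\alpha)-\gamma_0|\le|G'(a)|\tau+CM\tau^2$. This proves the mean square bound.

Finally, $|\hat G|\le2MC_1^{2k}$ always. This gives the first assertion when $\kappa$ is small enough. ∎

We apply Lemma 4 conditionally on $\hat a$, with $a=\hat a$, and set $\hat G=0$ if $|\hat a|>K$. By (3), the event $\{|\hat a|\le K,\ |\hat a-\alpha|>\tau_0\}$ contributes at most $CM^je^{-cT}$ to $\mathbb E_\alpha|\hat G|^j$, for $j=1,2$.

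**Lemma 5.** *Under Assumption 2, for every $\epsilon>0$ there is $c>0$ such that, for large $T$ and every $y$, some function $m_y$ satisfies $\|m_y\|\le e^{\epsilon T}$ and $\sup_\alpha|Lm_y-k_y|\le e^{-cT}$.*

**Proof.** Choose a unit interval on which all $F_t\ge e^{-\epsilon/2}$. For small enough $\eta>0$, every $y$ with at most $\eta T$ zeros has $f(y|\alpha)\ge e^{-\epsilon T}$ on that interval. Then $p(y)\ge e^{-2\epsilon T}$, and $m_y=\mathbf 1\{\cdot=y\}/p(y)$ works with no error. Outcomes with at most $\eta T$ ones are treated symmetrically.

For the remaining $y$, by (1) we can fix $K$ such that $k_y(\alpha)\le e^{-T}$ for $|\alpha|\ge K-1$. Near $[-K-2,K+2]$, the functions $\log F_t$ and $\log(1-F_t)$ are holomorphic, uniformly bounded, and real on the real axis. With Lemma 3, this gives $|k_y(\alpha+iv)|\le CTe^{CTv^2}$ there.

We use Bernstein's theorem (Trefethen 2013, Theorem 8.2). If a function is holomorphic and bounded by $M_0$ inside the Bernstein ellipse with parameter $1+v$ around an interval, it is within $2M_0(1+v)^{-N}/v$ of a polynomial of degree $N$ on that interval.

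Take $N=\lceil\gamma T\rceil$ for a small $\gamma>0$, and let $v$ be a small multiple of $\gamma$. We obtain a real polynomial $P$ with $|P-k_y|\le e^{-c_\gamma T}$ on $[-K-1,K+1]$. On the unit discs centered in $[-K,K]$, a polynomial of degree $N$ is at most $e^{CN}$ times its maximum on that interval. Hence $|P|\le M:=CTe^{C\gamma T}$ on these discs, with $C$ independent of $\gamma$.

Let $m_y=\hat P$ and $\mathcal E=\{|\hat a|\le K,\ |\hat a-\alpha|\le\tau_0\}$. The event $\mathcal E$ is empty unless $|\alpha|\le K+1$. For all $\alpha$, Lemma 4 therefore gives $\mathbb E_\alpha m_y^2\le CM^2$ and
$$Lm_y(\alpha)=k_y(\alpha)\Pr\nolimits_\alpha(\mathcal E)+O(e^{-c_\gamma T}+Me^{-cT}).$$
The product $k_y(\alpha)\Pr_\alpha(\mathcal E^c)$ is exponentially small. For $|\alpha|\le K-1$ this follows from (3) and Lemma 3, and otherwise from the choice of $K$. Taking $\gamma$ small completes the proof. ∎

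### A.3 Proof for Section 4

**Proof of Theorem 2.** By Assumption 1(c), $\nabla_\theta\log f$ is a sum of $T$ martingale differences with bounded variances. Jensen's inequality gives $\|s\|\le C\sqrt T$. The same bound holds for $s_K$.

Assumption 1(c) also gives $|\nabla_\theta^jf|\le Cf\,(T+|\log f|)^j$ for $j=1,2$. Where $f\ge p^2$, this is at most $CT^jf$ by (1). Elsewhere it is at most $CT^j\sqrt f\le CT^jp$. Hence $|\nabla_\theta^jp|\le CT^jp$.

Write $\delta=\delta_n$. Since $T|\delta|\to0$, the outcome probabilities under the alternative are
$$p_1=p\,(1+\delta's+R),\qquad |s|\le CT,\qquad |R|\le CT^2|\delta|^2=o(n^{-1/2}).\tag{4}$$
Also $\langle s^{(q)},1\rangle=0$ for all $q\ge0$, because $\langle s,1\rangle=0$ and $Q1=1$.

*Part (i).* Let $q=q_-$. Theorem 1(ii) gives $\sup|\delta'g_q|\le C/\ell$, and Lemma 1(iii) gives $\int g_q\pi=0$. So $\pi(1+\delta'g_q)$ is a conditional density for large $n$. Together with $\theta_0$ and the covariate distribution of the alternative, it defines a null distribution. Its outcome probabilities are
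$$p_0=p\,(1+\delta's-\delta's^{(q)})=p\,\{1+O(1/\ell)\}.$$

Put $Z=p_1/p_0-1=(\delta's^{(q)}+R)\,p/p_0$. Then $\sup|Z|\to0$, and under this null
$$\mathbb EZ=0,\qquad(n\mathbb EZ^2)^{1/2}=\{1+o(1)\}\mu_{2q}+o(1).$$
Pass to a subsequence on which $\mu_{2q}\to\mu\in[0,\infty]$. If $\mu=\infty$, there is nothing to prove. Otherwise, Taylor expansion and Lindeberg's theorem give
$$\sum_i\log(1+Z_i)\overset d\to\mathcal N(-\mu^2/2,\mu^2).$$
By the Neyman–Pearson lemma and Le Cam's third lemma, limiting power is at most $\Phi(\mu-z_\nu)$. Since $\mu_{2q}\le\mu_q$, part (i) follows.

*Part (ii).* Let $q=q_+$. We first show that $\sqrt\ell\sup|W|\to0$. If $T=o(\log n)$, then (1) gives $|W|\le n^{-1/2+o(1)}$. By passing to subsequences, it remains to treat Example 1 with $T\asymp\log n$. Lemma 1(iii) gives, with $m_y$ from Lemma 5,
$$s^{(q)}(y)=s(y)-\langle s-s^{(q)},m_y\rangle-\langle g_q,k_y-Lm_y\rangle_\pi .$$
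By Theorem 1(ii),
$$|W|\le n^{-1/2+o(1)}e^{\epsilon T}+n^{o(1)}e^{-cT}.$$
For small $\epsilon$, this is at most a negative power of $n$.

Under any sequence of distributions, put $\sigma^2=n\mathbb EW^2+1/\ell$. Then $\sup|W|/\sigma\to0$. By Chebyshev's inequality, $(\sum_iW_i^2+1/\ell)/\sigma^2\to1$ in probability. By Lindeberg's theorem, along subsequences $\sum_i(W_i-\mathbb EW)/\sigma\overset d\to\mathcal N(0,v)$ for some $v\in[0,1]$.

Under any null, Theorem 1(i) gives $n|\mathbb EW|\le C/\ell=o(\sigma)$. Since $z_\nu>0$, the test is valid.

Under the alternative, (4) gives
$$n\mathbb EW=\mu_q^2+o(\mu_q),\qquad n\mathbb EW^2=\{1+o(1)\}\mu_{2q}^2,\qquad(\mathbb EW)^2=o(\mathbb EW^2).$$
On subsequences where $\mu_{2q}\to0$, we have $n\mathbb EW/\sigma\to\infty$, so power tends to one. On subsequences where $\mu_{2q}$ is bounded away from zero, $v=1$ and $n\mathbb EW/\sigma\ge\{1+o(1)\}\mu_q$. This gives the stated power. ∎

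### A.4 Proofs for Section 5

**Proof of Lemma 2.** Constants may depend on $K$. Put $\beta_t=\chi\,(x_t-\bar x)w_t/F_t'$, so that $\chi e=\sum_t\beta_t(\alpha)\{Y_t-F_t(\alpha)\}$. The functions $\beta_t$ and $\beta_tF_t'$ are uniformly bounded and Lipschitz, and they vanish outside $[-K,K]$. Their values at $\hat a$ and at $\alpha$ therefore differ by at most $C\Delta$. Also $\sum_t\beta_tF_t'=0$.

For a half $S$, apply Lemma 4 componentwise to $G(z)=\sum_{t\in S}\beta_t(\hat a)F_t(z)$, with $M=CT$. Set $m_S=\sum_{t\in S}\beta_t(\hat a)Y_t-\hat G$. Then
$$m_S-\sum_{t\in S}\beta_t(\alpha)\{Y_t-F_t(\alpha)\}=\sum_{t\in S}\{\beta_t(\hat a)-\beta_t(\alpha)\}\{Y_t-F_t(\alpha)\}+\{G(\alpha)-\hat G\}.$$
The first term on the right has mean zero and mean square at most $CT\,\mathbb E_\alpha\Delta^2\le C$.

For the second term, let $D_S=\sum_{t\in S}\beta_t(\alpha)F_t'(\alpha)$, so that $|G'(\hat a)|\le|D_S|+CT\Delta$. By Lemma 4 and (3), this term has mean $O(e^{-cT})$ and mean square at most $C(1+|D_S|^2/T)$.

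Let $m$ be the average of $m_S+m_{S^c}$ over all $S$ of size $\lfloor T/2\rfloor$. The $T$ terms $\beta_tF_t'$ are bounded and add to zero. By the variance formula for sampling without replacement, the average of $|D_S|^2=|D_{S^c}|^2$ is at most $CT$. Jensen's inequality now gives
$$\sup_\alpha|Lm|\le Ce^{-cT},\qquad\sup_\alpha\mathbb E_\alpha|m-\chi e|^2\le C.\tag{5}$$

Next, $\nabla_\theta\log f=e+\bar x\,\partial_\alpha\log f$. Integration by parts shows that $s_K$ is the posterior mean of $\chi e-(\chi\bar x\pi)'/\pi$, and the last term is bounded. So (5) and Jensen's inequality give $\|s_K-m\|\le C$.

By Lemma 1(ii) and (5), $\|s_K^{(q)}-m\|\le C$ for all $q\le e^{cT}$. With (5), this proves the first claim. The second follows in the same way, because $\mathbb E_\alpha|s_K^{(q)}-m|^2\le\max_yk_y(\alpha)\,\|s_K^{(q)}-m\|^2$ and Lemma 3 applies. ∎

**Proof of Theorem 3.** Write $\delta=\theta-\theta_0$, and let $\mathbb E_{\theta,\alpha}$ denote expectation under $f(\cdot|x,\alpha,\theta)$. Put $\Lambda=f(Y|x,\alpha,\theta_0)/f(Y|x,\alpha,\theta)$. We first show that, uniformly in $\alpha$,
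$$(\mathbb E_{\theta,\alpha}|\Lambda-1|^6)^{1/6}\le C\sqrt T|\delta|\,e^{CT|\delta|^2}.\tag{6}$$

Write $\Lambda=\prod_t(1+\xi_t)$ with independent, centered $\xi_t$. For bounded $h$, the normal cdf satisfies
$$|F(z+h)-F(z)|\le C|h|e^{C|z|}F(z)\{1-F(z)\},$$
and its tails decay faster than any exponential. The logistic cdf satisfies the same inequality without the factor $e^{C|z|}$. In both cases $\mathbb E_{\theta,\alpha}\xi_t^6\le C|\delta|^6$, and hence $\mathbb E_{\theta,\alpha}(1+\xi_t)^6\le1+C|\delta|^2$. Now $\Lambda-1$ is the sum of the martingale differences $d_t=\xi_t\prod_{u<t}(1+\xi_u)$. Burkholder's inequality, $\|\sum_td_t\|_{L^6}^2\le C\sum_t\|d_t\|_{L^6}^2$, gives (6).

Let $\varepsilon_K$ be the supremum of $w_t$ over $|\alpha|\ge K-1$, so that $\varepsilon_K\to0$ as $K\to\infty$. The matrix $H=\mathbb E[\chi(A)\mathcal I(X,A)]$ is within $C\varepsilon_K$ of $\mathcal I$. Thus $\lambda_{\min}(H)\ge1/(2B)$ for large $K$. Since $\sum_t\beta_tF_t'x_t'=T\chi\,\mathcal I(x,\alpha)$, Taylor expansion gives
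$$|\mathbb E[\chi e(\theta)]+TH\delta|\le C_KT|\delta|^2,\qquad|\chi e(\theta)-\chi e(\theta_0)|\le C_KT|\delta|.\tag{7}$$

Define
$$\rho_\theta=s^{(q)}(\theta)-\chi e(\theta),\qquad b(\theta)=\mathbb E[\mathbb E_{\theta,A}\,s^{(q)}(\theta)],\qquad\eta=T^{-1/2}\sup_\theta\mathbb E\big[(\mathbb E_{\theta,A}|\rho_\theta|^2)^{1/2}\big].$$
Because $\mathbb E_{\theta,\alpha}e(\theta)=0$, we have $|b(\theta)|\le\eta\sqrt T$ and $\mathbb E\rho_\theta=b(\theta)+\mathbb E[\mathbb E_{\theta,A}\,\rho_\theta(\Lambda-1)]$. By (6) and (7),
$$|\mathbb Es^{(q)}(\theta)+TH\delta-b(\theta)|\le T|\delta|\big(C\eta\,e^{CT|\delta|^2}+C_K|\delta|\big),\tag{8}$$
where $C$ does not depend on $K$.

In case (ii), Lemma 2 and Theorem 1 give
$$\eta\le C_KT^{-1/4}\log(2T),\qquad|b(\theta)|\le CT^2q^{-1/2}.$$
In case (i), Jensen's inequality gives $\|s-s_K\|^2\le CT\varepsilon_K$. Lemmas 1(i) and 2 and Cauchy–Schwarz then give
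$$\eta^2\le B(2C_K/T+C\varepsilon_K),\qquad|b(\theta)|\le C(T/q)^{1/2}.$$
In either case we can make $\eta$ as small as we wish, uniformly in $q\le e^{c_KT}$, by fixing a large $K$ and then taking $T$ large.

By (8), it follows that $\delta'\mathbb Es^{(q)}(\theta)<0$ on the sphere $|\delta|=T^{-1/2}$. The map $\theta\mapsto\mathbb Es^{(q)}(\theta)$ is continuous by dominated convergence, so Brouwer's theorem gives a zero in the ball. At any such zero, (8) gives $T|\delta|\le4B|b(\theta)|$. Both bounds follow. ∎

**Proof of Theorem 4.** Let $K\to\infty$ so slowly that $T\ge T_K$, $q\le e^{c_KT}$, and all the constants $C_K$ above are at most $\omega$. Then $H-\mathcal I\to0$.

*Starting value.* Define $a_i(\theta)$ and $\psi_0$ like $\hat a_i(\theta)$ and $\psi$, with $Y_{it}$ replaced by $F(z_{it})$, where $z_{it}=X_{it}'\theta_0+A_i$. The differences $F(X_{it}'\theta+\hat a_i)-F(X_{it}'\theta+a_i)$ have a common sign across $t$, and they sum to $\sum_t\{Y_{it}-F(z_{it})\}$. Hence $\sup_\theta|\psi-\psi_0|=O_p(T^{-1/2})$.

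By monotonicity, $|a_i(\theta)-A_i|\le C|\delta|$. Put $h_{it}=X_{it}'\delta+a_i(\theta)-A_i$. For a large fixed $K_0$,
$$\delta'\psi_0(\theta)=\frac1{nT}\sum_{i,t}h_{it}\{F(z_{it}+h_{it})-F(z_{it})\}\ge\frac cn\sum_{i:|A_i|\le K_0}\delta'\mathcal I(X_i,A_i)\delta .$$
Here we used $T\delta'\mathcal I(x,\alpha)\delta=\min_a\sum_tw_t(x_t'\delta+a)^2$. With probability tending to one, the right side is at least $c|\delta|^2$ for all $\delta$. Since $\psi_0(\theta_0)=0$, we get $\tilde\theta-\theta_0=O_p(T^{-1/2})$.

*Linearization on the grids.* Put $\theta^\circ=\theta_0+(nTH)^{-1}\sum_i\chi(A_i)e_i(\theta_0)$. The variables $\chi e/\sqrt T$ have mean zero, variance $\mathcal I+o(1)$, and fourth moment $O(\omega^4)$. By Lyapunov's theorem, $\theta^\circ$ has the limit distribution claimed for $\hat\theta$.

We claim that, with probability tending to one,
$$|\bar s(\theta)+TH(\theta-\theta^\circ)|\le Tr_j/\omega^2\tag{9}$$
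for every level $j$ and every point of its grid within $3r_j$ of $\theta_0$. There are $O(\omega^{2d})$ such points per level. At each of them, $e^{CT|\delta|^2}=T^{o(1)}$.

The vector in (9) is the sample mean of $\{\chi e(\theta)-\chi e(\theta_0)+TH\delta\}+\rho_\theta$. Since $q\ge nT^4$, we have $|b(\theta)|\le Cn^{-1/2}$. By (8), the expectation of this vector is $o(Tr_j/\omega^2)$, uniformly.

To bound its fluctuation, split the summand into three pieces:

- The term in braces is $O(\omega Tr_j)$, by (7).
- The term $\rho_\theta\mathbf 1\{\Lambda\le2\}$ has second moment at most $T^{1/2+o(1)}$, by Lemma 2.
- The term $\rho_\theta\mathbf 1\{\Lambda>2\}$ has $L^{3/2}$ norm at most $T^{3/4+o(1)}r_j$. This follows from $\Lambda\le2|\Lambda-1|^{3/2}$ on that event, Hölder's inequality, Lemma 2 and (6).

For the third piece we use the von Bahr–Esseen inequality: $\mathbb E|\sum_iV_i|^{3/2}\le2\sum_i\mathbb E|V_i|^{3/2}$ for independent centered scalars $V_i$. The expected length of the centered sample mean is thus at most
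$$CTr_j\big(\omega n^{-1/2}+2^{-j}T^{-1/4+o(1)}+n^{-1/3}\big).$$
By Markov's inequality and a union bound, (9) fails with probability at most
$$C\omega^{2d+2}\big(T^{-1/4+o(1)}+n^{-1/3}\log n\big)\to0.$$

*Refinement.* With probability tending to one, (9) holds, $|\theta^\circ-\theta_0|\le r_0/4$, and $\tilde\theta$ lies within the largest radius $r_j$ of $\theta_0$.

Suppose level $j$ starts within $r_j$ of $\theta_0$. All candidates then lie within $3r_j$ of $\theta_0$, and they include the grid point nearest to $\theta^\circ$. By (9), the minimizer is within $Cr_j/\omega^2$ of $\theta^\circ$. It is therefore within $r_j/2=r_{j-1}$ of $\theta_0$, and the argument repeats at the next level. At level zero we obtain
$$|\hat\theta-\theta^\circ|\le C\omega^{-1}(nT)^{-1/2},$$
which proves the theorem. ∎
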